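# The optimal gap-index threshold for Top-$m$ identification in linear bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gap-index algorithms for Top-$m$ identification in $N$-dimensional linear bandits are proved correct with a confidence threshold of order $\sqrt{N\ln t}$, but are run in practice with a dimension-free one. We determine the threshold that $m$-LinGapE needs with the largest variance selection rule. For horizons from $N^6$ to $\exp(N^{o(1)})$, it equals $(1+o(1))\sqrt{N\ln N}$. The upper bound holds for any number of arms. The lower bound is an instance with polynomially many arms, on which any threshold smaller by a constant factor gives a wrong answer with probability tending to one. We also show that dimension-free thresholds fail with the greedy and optimized selection rules.

## 1 INTRODUCTION

In Top-$m$ identification, a learner samples $K$ arms sequentially and must return, with probability $1-\delta$, a set of $m$ arms whose means are at most $\varepsilon$ below the $m$-th largest. In a linear bandit, the means are linear in known features of dimension $N$. Réda et al. (2021a) introduced gap-index algorithms for this problem, among them $m$-LinGapE. These algorithms bound each difference of means by its least-squares estimate plus $C_t$ standard deviations, and use the bounds both to sample and to stop.

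The sample complexity bound of $m$-LinGapE is proportional to $C_t^2$, so the choice of this *threshold* matters. Correctness is proved for $C_t^2\approx N\ln t$. The experiments use $C_t^2=2\ln((1+\ln t)/\delta)$ and report error rates below $\delta$. The first value protects against every adaptive sampling rule, whereas the algorithm only needs protection against its own. We ask how far the threshold can be lowered.

**Related work** The threshold $N\ln t$ comes from the self-normalized inequality of Abbasi-Yadkori et al. (2011), also used by LinGapE (Xu et al., 2018). Static and phased designs replace it by a union bound of order $\ln K$ (Soare et al., 2014; Fiez et al., 2019). With few arms, one may use $K\ln\ln t$ instead (Kaufmann and Koolen, 2021; Réda et al., 2021b). Lattimore and Szepesvári (2017, Theorem 8) state a bound of order $N\ln(N\ln n)$, with an unspecified constant, for a fixed finite arm set and a sufficiently large horizon $n$. Our upper bound has a similar shape. It holds at all times, uniformly over arm sets, and has the exact leading constant.

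On the negative side, Lai and Wei (1982) gave a feedback design that makes least squares inconsistent. Lattimore (2023) proved that, in continuous time, the self-normalized inequality cannot be improved for general adaptive designs. Our lower bound borrows their feedback mechanism. The difference is that we cannot choose the design, and must get $m$-LinGapE to produce it. For regret minimization, Hamidi and Bayati (2020) used adaptive bias to show that linear Thompson sampling needs a dimension-dependent inflation. Ben Yahmed et al. (2026) give a polytope on which LinUCB with a small radius has linear regret, and Liu et al. (2026) relate the allocation of LinUCB to optimal design. We know of no earlier dimension-dependent lower bound on the threshold of a gap-index algorithm with polynomially many arms.

**Contributions** We first prove that $m$-LinGapE with the largest variance rule is correct with $C_t^2=O(N\ln(N\ln t)+\ln(t/\delta))$. This turns the product of $N$ and $\ln t$ into, essentially, a sum (Theorem 1). We then show that the leading term $N\ln N$ is necessary, including its constant, even for data-dependent thresholds (Theorem 2). Finally, Theorem 3 rules out the heuristic and union-bound thresholds for all three selection rules.

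**Notation** We write $[n]=\{1,\dots,n\}$ and $\|x\|_M=\sqrt{x^\top Mx}$. The symbol $\preceq$ is the positive semidefinite order. For positive definite $M$, the inequality $xx^\top\preceq cM$ is equivalent to $\|x\|^2_{M^{-1}}\le c$.

## 2 SETTING

Arm $a\in[K]$ has a feature $x_a\in\mathbb R^N$ and mean $\mu_a=\theta^\top x_a$, where $\|x_a\|\le L$ and $\|\theta\|\le S$. Several arms may share a feature. The $t$-th pull returns $r_t=\mu_{a_t}+\eta_t$, with conditionally $1$-sub-Gaussian noise. Other noise levels reduce to this one by rescaling.

We number the arms so that $\mu_1\ge\dots\ge\mu_m>\mu_{m+1}\ge\dots\ge\mu_K$. The gap $\Delta_a$ is $\mu_a-\mu_{m+1}$ if $a\le m$, and $\mu_m-\mu_a$ otherwise. The complexity constant of Réda et al. (2021a) is
$$H=4\sum_{a\in[K]}\max\Big(\varepsilon,\frac{\varepsilon+\Delta_a}{3}\Big)^{-2}.$$
An algorithm is $(\varepsilon,m,\delta)$-PAC if, on every instance, with probability at least $1-\delta$ it stops and returns $m$ arms of mean at least $\mu_m-\varepsilon$. Its stopping time is $\tau$.

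For $\lambda>0$, define
$$G_t=\sum_{s\le t}x_{a_s}x_{a_s}^\top,\qquad V_t=\lambda I_N+G_t,\qquad\hat\theta_t=V_t^{-1}\sum_{s\le t}r_sx_{a_s}.$$
The gap indices are $B_{i,j}(t)=\hat\theta_t^\top(x_i-x_j)+W_t(i,j)$. *Paired* indices use $W_t(i,j)=C_t\|x_i-x_j\|_{V_t^{-1}}$. *Individual* indices use $W_t(i,j)=C_t(\|x_i\|_{V_t^{-1}}+\|x_j\|_{V_t^{-1}})$. We study $m$-LinGapE with its initialization phase.

> **Algorithm 1: $m$-LinGapE.** Pull every arm once. Then, for $t=K,K+1,\dots$:
> 1. Let $J(t)$ contain the $m$ arms with the largest $\hat\theta_t^\top x_a$.
> 2. Choose $b_t\in J(t)$ and $c_t\notin J(t)$ to maximize $B_{c_t,b_t}(t)$. Call the maximum $B_t$.
> 3. If $B_t\le\varepsilon$, return $J(t)$. Otherwise pull the arm $a_{t+1}$ given by the selection rule.

There are three selection rules.

- *Largest variance* pulls the arm of $\{b_t,c_t\}$ with the larger $\|x_a\|_{V_t^{-1}}$.
- *Greedy* pulls an arm minimizing $\|x_{b_t}-x_{c_t}\|_{(V_t+x_ax_a^\top)^{-1}}$.
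- *Optimized* pulls an arm in the support of a minimum $\ell_1$-norm solution of $\sum_aw_ax_a=x_{b_t}-x_{c_t}$. The choice within the support will not matter.

Pulls made after the initialization are called *adaptive*.

## 3 THEORETICAL GUARANTEES

### 3.1 Correctness with a smaller threshold

**Theorem 1.** *Let $\gamma\in(0,1)$ and*
$$\beta_t=N\ln\frac{6000\,N\ln^2(et)}{\gamma^3}+7\ln(et)+2\ln\frac1\delta,\qquad C_t=\frac{\sqrt{(1+\gamma)\beta_t}+\sqrt\lambda S}{1-\gamma}.$$
*Run $m$-LinGapE with the largest variance rule and either type of indices. With probability at least $1-\delta$,*
$$\|\hat\theta_t-\theta\|_{V_t}\le(1-\gamma)C_t\qquad\text{for all }K\le t\le\tau.\tag{1}$$
*On this event the answer is correct and $\tau\le\min\{u\in\mathbb N:u>K+HC_u^2\}$.*

The proof shows that, as long as (1) holds, the algorithm keeps $V_t$ comparable to one of a few deterministic matrices. We use the following lemma, where $p_s=\|x_{a_{s+1}}\|_{V_s^{-1}}$. Its first part is a variant of Lemma 4 of Réda et al. (2021a).

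**Lemma 1.** *Suppose that $K\le s<\tau$ and that the inequality in (1) holds at time $s$. Then:*

*(i) $\varepsilon\le2C_sp_s$ and $\Delta_{a_{s+1}}\le4C_sp_s$.*

*(ii) $\|x_a-x_m\|_{V_s^{-1}}\le\frac3\gamma\left(2p_s+\Delta_a/C_s\right)$ for every arm $a$.*

*Proof.* Drop the time index and put $W=W_s(b,c)$. The estimated mean of $b$ is at least that of $c$, so $\varepsilon<B\le W\le2Cp$. By (1), for $j\in J$ and $i\notin J$,
$$\mu_i-\mu_j+\gamma C\|x_i-x_j\|_{V^{-1}}\le B_{i,j}\le B.\tag{2}$$

**(i)** By (2), the $m+1$ arms of $J\cup\{c\}$ have mean at least $\mu_c-B$, so $\mu_{m+1}\ge\mu_c-B$. Likewise $\mu_m\le\mu_b+B$. Moreover, $\mu_b-\mu_c\le B_{b,c}=2W-B$. These three inequalities give $\max(\Delta_b,\Delta_c)\le2W$.

**(ii)** Choose $j_0\in J$ with $\mu_{j_0}\le\mu_m$ and $i_0\notin J$ with $\mu_{i_0}\ge\mu_{m+1}$. Link every arm of $J$ to $i_0$, and every other arm to $j_0$. Then $a$ is joined to arm $m$ using only the link of $a$, the link $(i_0,j_0)$ and the link of $m$. Since $\Delta_m\le\Delta_a$, each of these links $(i,j)$ has $\mu_j-\mu_i\le\Delta_a$. By (2), its length is at most $(2p+\Delta_a/C)/\gamma$. The triangle inequality concludes. ∎

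*Proof of Theorem 1.* Put $\Lambda=\ln(et)$. Since $\ln\Lambda\le\Lambda-1$, we have $\beta_t\le\Lambda\beta_1$, and hence $C_t\le\sqrt\Lambda\,C_1$. The initialization ensures that $x_ax_a^\top\preceq V_K$ for every $a$.

**Deterministic matrices.** For $q>0$, let
$$z_a=\frac{x_a-x_m}{2q+\Delta_a/C_1}.$$
Lemma 7 (Appendix B) gives a convex combination $Q$ of the matrices $z_az_a^\top$ such that $z_az_a^\top\preceq NQ$ for all $a$. Set
$$A_q=\frac\gamma2V_K+\frac{\gamma^3}{18}Q.$$
This matrix depends on $\theta$ but not on the data. Let $Z_t=\sum_{s\le t}\eta_sx_{a_s}$. By Lemma 6 and a union bound, with probability at least $1-\delta$,
$$\|Z_t\|^2_{(A_q+G_t)^{-1}}\le\ln\frac{\det(A_q+G_t)}{\det A_q}+2\ln\frac{t^2(t+1)}\delta\tag{3}$$
for all $t$ and all $q\in\{1/t,2/t,\dots,1\}$.

On this event we prove (1) by induction. Fix $t\le\tau$ and assume (1) at all times $K\le s<t$. Let $p=\min_{K\le s<t}p_s\le1$, with $p=1$ if $t=K$. Let $q$ be the smallest grid point with $q\ge p$, and write $A=A_q$.

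**Lower bound on $V_t$.** Lemma 1(ii), applied at a time achieving $p$, gives $\|z_a\|_{V_t^{-1}}\le3/\gamma$ for every $a$. For $t=K$, the same bound follows from $q=1$. Thus $Q\preceq9\gamma^{-2}V_t$ and $A\preceq\gamma V_t$. Consequently,
$$\|Z_t\|^2_{V_t^{-1}}\le(1+\gamma)\|Z_t\|^2_{(A+G_t)^{-1}}.\tag{4}$$

**Upper bound on $V_t$.** Write $x_{a_{s+1}}=x_m+\sqrt{w_s}\,z_{a_{s+1}}$, where $\sqrt{w_s}=2q+\Delta_{a_{s+1}}/C_1$. By Lemma 1(i) and $q\le p_s+1/t$, we have $\sqrt{w_s}\le6\sqrt\Lambda\,p_s+2/t$. Also,
$$\sum_{s=K}^{t-1}p_s^2\le2\sum_{s=K}^{t-1}\ln(1+p_s^2)=2\ln\frac{\det V_t}{\det V_K}\le2N\ln\Big(1+\frac tN\Big)\le2N\Lambda.$$
Therefore $\sum_sw_s\le144N\Lambda^2+8\le152N\Lambda^2$. Next,
$$V_t\preceq V'+2t\,x_mx_m^\top,\qquad V'=V_K+2\sum_sw_s\,z_{a_{s+1}}z_{a_{s+1}}^\top.$$
Since $\|z_a\|^2_{A^{-1}}\le18N/\gamma^3$,
$$\frac1N\operatorname{tr}\big(A^{-1}(A+V')\big)\le1+\frac2\gamma+\frac{5472N\Lambda^2}{\gamma^3}\le\frac{6000N\Lambda^2}{\gamma^3}.$$
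The rank-one term multiplies the determinant by at most $1+2t$, because $x_mx_m^\top\preceq V'$. The AM–GM inequality now yields
$$\ln\frac{\det(A+G_t)}{\det A}\le N\ln\frac{6000N\Lambda^2}{\gamma^3}+\ln(1+2t).$$
The right side of (3) is thus at most $\beta_t$. Combining this with (4) and $\|\hat\theta_t-\theta\|_{V_t}\le\|Z_t\|_{V_t^{-1}}+\sqrt\lambda S$ proves (1) at time $t$.

**Conclusion.** An arm already pulled $n$ times has $\|x_a\|^2_{V_s^{-1}}\le1/n$. By Lemma 1(i), it is pulled again only if $n\le4C_s^2\max(\varepsilon,(\varepsilon+\Delta_a)/3)^{-2}$. Hence $t\le K+HC_t^2$ for every $t\le\tau$, which bounds $\tau$. At time $\tau$, (1) gives $\mu_i-\mu_j\le\varepsilon$ for all $j\in J(\tau)$ and $i\notin J(\tau)$. This implies $\mu_j\ge\mu_m-\varepsilon$. ∎

### 3.2 Lower bounds on the threshold

From now on the noise is standard Gaussian, $\lambda=S=1$ and $L=\sqrt2$. In the next two theorems, $C_t$ may depend on the features and on all past observations.

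**Theorem 2.** *Fix $\alpha\in(0,1)$. For all large $N$, there is an instance with $K\le N^4$, $m=K/2$ and $\varepsilon>0$ with the following property. Run $m$-LinGapE with either type of indices, any selection rule that pulls $b_t$ or $c_t$, and any threshold satisfying*
$$1\le C_t\le\sqrt{(1-\alpha)N\ln N}\qquad(K\le t\le N^6).$$
*Then it stops before time $N^6$ with a wrong answer, with probability $1-o(1)$ as $N\to\infty$.*

The greedy and optimized rules may pull other arms. For them we prove a slightly weaker bound.

**Theorem 3.** *Let $1\le C_-\le C_+$ depend on $N$, with $C_+^2/C_-=o(\sqrt N)$. There is an instance with $K\le N^4$ and $m=K/2$ on which the same conclusion holds for paired indices, each of the three selection rules, and every threshold with $C_-\le C_t\le C_+$ for $K\le t\le N^6$.*

Theorem 3 covers every threshold between $1$ and $o(N^{1/4})$. It also covers every threshold of order $o(\sqrt N)$ that varies by a bounded factor over this time range. Taking $\gamma=1/\ln N$ in Theorem 1 and comparing with Theorem 2 gives our main conclusion.

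**Corollary 1.** *Fix $\delta\in(0,1)$, and let $T\ge N^6$ satisfy $\ln\ln T=o(\ln N)$. Among deterministic thresholds $C_t\ge1$ that make $m$-LinGapE with the largest variance rule PAC in dimension $N$, for all $K$, $m$ and $\varepsilon$,*
$$\inf_{(C_t)}\ \max_{t\le T}C_t^2=(1+o(1))\,N\ln N.$$

*Table 1: Thresholds for $m$-LinGapE, for fixed $\delta$ and polynomial horizons. New results are in bold.*

| Squared threshold | Selection rule | Status |
|---|---|---|
| order $N\ln t$ | all three | PAC (Réda et al., 2021a) |
| $(1+o(1))N\ln N$ | largest variance | **PAC** |
| $(1-\alpha)N\ln N$ | largest variance | **not PAC** |
| order $\ln(Kt/\delta)$ (union bound) | all three | **not PAC** |
| $2\ln((1+\ln t)/\delta)$ (heuristic) | all three | **not PAC** |

### 3.3 Sample complexity results

When $K$, $H$ and $1/\delta$ are polynomial in $N$, Theorem 1 gives $\tau\le K+1+(1+o(1))HN\ln N$. No threshold that ignores the arm set can improve this order.

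**Corollary 2.** *Fix $\delta<1/2$. Suppose that $C_t\ge1$ is nondecreasing, depends only on $(t,\delta,N,L,S,\lambda)$, and makes $m$-LinGapE with the largest variance rule PAC. Then there is an instance with $K=N$ and $m=1$ on which $\tau\ge HN\ln N/300$ with probability at least $1-2\delta-o(1)$. Uniform sampling is PAC for the same arms with $O(H\ln N)$ pulls.* (Proof in Appendix A.4.)

## 4 HARD INSTANCES

### 4.1 Construction

Let $d=N-2$, and name the canonical basis $e_0,e_1,\dots,e_d,e_\star$. Both lower bounds use two kinds of arms.

- *Block* $k\in[d]$ consists of the arms $\pm(e_k+\phi e_0)$ for $\phi\in\Phi_k$. Here $\Phi_k\subset[-R_k,R_k]$ is a finite symmetric multiset containing $\pm R_k$, and $R_k\le1$.
- The *decoys* are $n$ copies of each of the four arms $\pm e_0\pm2\varepsilon e_\star$.

We take $\theta=e_\star$, $m=K/2$ and $N^{-2}\le\varepsilon\le1/2$. Block arms have mean zero, so $\mu_m=0$. Any answer containing one of the decoys $\pm e_0-2\varepsilon e_\star$ is wrong.

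**Remark 1.** Here $\mu_m=\mu_{m+1}$. To remove the tie, replace $\theta$ by a vector of the unit ball within distance $N^{-4}$ that is orthogonal to no arm. Then $\mu_m>0>\mu_{m+1}$, and the same decoys remain wrong. The two laws of the first $N^6$ rounds have Kullback–Leibler divergence at most $N^{-2}$. By Pinsker's inequality, it suffices to treat $\theta=e_\star$.

Define $h_t(x)=C_t\|x\|_{V_t^{-1}}-|\hat\theta_t^\top x|$.

**Lemma 2.** *Almost surely, for every $t\ge K$, the set $J(t)$ consists of the arms with positive estimated mean. Moreover, $B_t=2\max_ah_t(x_a)$, and both $b_t$ and $c_t$ maximize $h_t$. With paired indices, $x_{c_t}=-x_{b_t}$.*

*Proof.* For each fixed sequence of pulls, each estimated mean is a nonconstant affine function of Gaussian variables. So almost surely none is zero, and the symmetry of the arm set identifies $J(t)$. For $b\in J(t)$ and $c\notin J(t)$, we have $B_{c,b}\le h_t(x_b)+h_t(x_c)$, with equality if $x_c=-x_b$. With paired indices, equality requires $x_c$ to be a negative multiple of $x_b$, hence equal to $-x_b$. ∎

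### 4.2 Least squares on these instances

This subsection applies until the first adaptive pull of a decoy. Pulling $-x$ with reward $r$ has the same effect on the estimator as pulling $x$ with reward $-r$, so we identify the two. The successive rewards of block $k$ can be drawn in advance as independent standard Gaussians $\xi_{k,1},\xi_{k,2},\dots$

Let $v_k$ be one plus the number of pulls in block $k$. Let $v_k\bar\phi_k$ be the sum of the values $\phi$ pulled there, and let $v_k\bar r_k$ be the sum of their rewards. As a function of $v$, the quantity
$$\bar r_k(v)=\frac1v\sum_{i<v}\xi_{k,i}$$
does not depend on the algorithm. We have $\bar\phi_k=0$ at time $K$, and $|\bar\phi_k|<R_k$ at all times. The coordinate $e_\star$ is decoupled from the others in $V_t$, and its estimate $\hat\theta_\star$ stays constant after time $K$. Put
$$\psi_t=e_0^\top\hat\theta_t,\qquad D_t=e_0^\top V_te_0-\sum_kv_k\bar\phi_k^2.$$
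Thus $\psi_t$ estimates a slope whose true value is zero.

**Lemma 3.** *We have $\|e_0\|^2_{V^{-1}}=1/D$. For $x=e_k+\phi e_0$ and $u=\phi-\bar\phi_k$,*
$$\hat\mu:=\hat\theta^\top x=\bar r_k+u\psi,\qquad\|x\|^2_{V^{-1}}=\frac1{v_k}+\frac{u^2}D.\tag{5}$$
*Let $\omega=v_k/(v_k+1)$. Pulling $x$ with reward $\xi$ gives the updates*
$$\bar\phi_k'=\bar\phi_k+\frac u{v_k+1},\qquad D'=D+\omega u^2,\qquad\psi'=\psi+\frac{\omega u(\xi-\hat\mu)}{D'}.\tag{6}$$

*Proof.* On the span of $e_0,\dots,e_d$,
$$V=De_0e_0^\top+\sum_kv_k(e_k+\bar\phi_ke_0)(e_k+\bar\phi_ke_0)^\top.$$
Hence $e_0$ and the vectors $e_k+\bar\phi_ke_0$ are $V^{-1}$-orthogonal, with squared norms $1/D$ and $1/v_k$. The $k$-th normal equation reads $\hat\theta^\top(e_k+\bar\phi_ke_0)=\bar r_k$. This proves (5).

The remaining normal equation is $D\psi=\sum_sr_se_0^\top x_{a_s}-\sum_kv_k\bar\phi_k\bar r_k$. Expanding shows that the pull adds $\omega u^2$ to $D$ and $\omega u(\xi-\bar r_k)$ to $D\psi$. This gives (6). ∎

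Let $Y_t$ be the sum of $\omega u\xi/D'$ over the adaptive pulls up to time $t$. It is a martingale, and its conditional variances sum to at most $1/D_K-1/D_t$. For $K\le s\le t$,
$$\psi_t=\psi_s+Y_t-Y_s-\sum_{\text{pulls in }(s,t]}\frac{\omega u\hat\mu}{D'}.\tag{7}$$

Call an adaptive pull *regular* if it maximizes $h_t$ and belongs to a block $k$ satisfying
$$\psi_t>C_t\min\Big(\frac{2R_k\sqrt{v_k}}{D_t},\frac1{\sqrt{D_t}}\Big).\tag{8}$$
Let $\phi_k^*=\bar\phi_k-\bar r_k/\psi$ be the point where the estimated mean of block $k$ vanishes.

**Lemma 4.** *Consider a regular pull. If $|\phi_k^*|>R_k$, then $\phi$ is the endpoint of $[-R_k,R_k]$ nearest to $\phi_k^*$, and $u\hat\mu\le0$. Otherwise, $|\phi-\phi_k^*|$ is at most the largest spacing of $\Phi_k$.*

*Proof.* On $[-R_k,R_k]$, the derivative of $\phi\mapsto C_t\sqrt{1/v_k+u^2/D}$ is bounded in absolute value by the right side of (8). Also $\hat\mu=(\phi-\phi_k^*)\psi$. So $h_t$ increases strictly to the left of $\phi_k^*$ and decreases strictly to its right. If $\phi_k^*>R_k$, then $u\ge0\ge\hat\mu$. The case $\phi_k^*<-R_k$ is symmetric. ∎

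### 4.3 Sketch of proof

We describe the mechanism here and give the full proofs in Appendix A. Under (8), the algorithm pulls arms lying almost exactly on the estimated boundary of $J(t)$, where $\hat\mu=0$. Their true mean is also zero, so by (6) these pulls do not correct the wrong slope $\psi$. They do increase its apparent precision $D$.

Each such pull adds about $\bar r_k^2\approx1/v_k$ to the squared standardized error $D\psi^2$. The error therefore grows by about $N$ whenever all the counts $v_k$ are multiplied by $e$. We arrange that (8) holds while the counts grow by a factor close to $N$. The error then reaches nearly $N\ln N$ and exceeds $C_t^2$. From then on, the decoys appear settled and are never pulled again.

The same factor $N$ enters the upper bound through the inequality $z_az_a^\top\preceq NQ$. This is why the two constants agree.

## 5 DISCUSSION

For $m$-LinGapE with the largest variance rule, the term $N\ln t$ in the squared threshold can be reduced to $N\ln N$ over a very long range of horizons, and no further. The dimension factor is caused by the algorithm's own sampling, since a union bound over the arms of our instances would cost only $O(\ln N)$.

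Our results are asymptotic in $N$, and we have not optimized lower-order terms. They are consistent with the success of heuristic thresholds in small experiments. The lower bounds use the initialization phase and $m=K/2$. The optimal threshold remains open for $m=1$ and for LinGIFA, the other algorithm of Réda et al. (2021a). For the greedy and optimized rules, a logarithmic gap remains.

## References

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

A. Ben Yahmed, M. Abeille, D. Janz and C. Calauzènes (2026). Does LinUCB need valid confidence sets? arXiv:2611.04641.

T. Fiez, L. Jain, K. Jamieson and L. Ratliff (2019). Sequential experimental design for transductive linear bandits. *NeurIPS*.

N. Hamidi and M. Bayati (2020). On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

E. Kaufmann and W. Koolen (2021). Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR* 22.

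J. Kiefer and J. Wolfowitz (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12.

T. L. Lai and C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10.

T. Lattimore (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.

T. Lattimore and C. Szepesvári (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.

Y. Liu, V. Y. F. Tan and Y. Xu (2026). Sampling allocation of LinUCB: optimal design limits in the small-gap regime. arXiv:2610.06213.

C. Réda, E. Kaufmann and A. Delahaye-Duriez (2021a). Top-$m$ identification for linear bandits. *AISTATS*.

C. Réda, A. Tirinzoni and R. Degenne (2021b). Dealing with misspecification in fixed-confidence linear Top-$m$ identification. *NeurIPS*.

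M. Soare, A. Lazaric and R. Munos (2014). Best-arm identification in linear bandits. *NeurIPS*.

L. Xu, J. Honda and M. Sugiyama (2018). A fully adaptive algorithm for pure exploration in linear bandits. *AISTATS*.

## A LOWER BOUNDS FOR $m$-LINGAPE

Throughout, $N$ is large and implicit constants may depend on $\alpha$. We assume that $\psi_K>0$. The other case follows by replacing $e_0$ with $-e_0$.

### A.1 Starting the bias

Consider a block whose value of $v_k$ at time $K$ is $v^\circ=(4+o(1))N^2$. Call it *steady* if
$$\frac1{8N}\le|\bar r_k(v)|\le\frac1{4N}\qquad\text{for all }v^\circ\le v\le2v^\circ.$$
Call it *unfinished* while $v_k<2v^\circ$.

**Lemma 5.** *Such blocks are steady independently, each with probability bounded below by a positive constant. Suppose that a steady block is unfinished, $R_k|\psi_t|=o(1/N)$ and $C_t\ge1$. Then all its arms satisfy $h_t\ge C_t/(10N)$, and a regular pull in it satisfies $-u\hat\mu\ge R_k/(20N)$.*

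*Proof.* Write $\bar r_k(v)=\sqrt{v^\circ}\,\mathcal W((v-1)/v^\circ)/v$ for a standard Brownian motion $\mathcal W$. The block is steady if $0.3s\le\mathcal W(s)\le0.45s$ on $[1/2,2]$. This event has a fixed positive probability.

By (5), every arm of the block has $\hat\mu=\bar r_k+o(1/N)$. Hence
$$h_t\ge\frac{C_t}{\sqrt{2v^\circ}}-\frac{1+o(1)}{4N}\ge\frac{C_t}{10N}.$$
Furthermore, $|\hat\mu|\ge1/(10N)$ throughout $[-R_k,R_k]$, so $|\phi_k^*|>R_k$. Finally, $|\bar\phi_k|\le R_k(v_k-v^\circ)/v_k\le R_k/2$. Lemma 4 gives $|u|\ge R_k/2$ and $u\hat\mu\le0$. ∎

### A.2 Proof of Theorem 2

**The instance.** Set
$$P=N^{\alpha/100},\quad\varepsilon=N^{-3/2}P^{-3},\quad n=1,\quad\vartheta=\frac1{NP^2},\quad v^*=\Big\lceil\frac{N^3}{P^5}\Big\rceil,\quad T=N^{11/2}.$$
Let $\Phi_k=\{jR_k/N^2:j\in\mathbb Z,\ |j|\le N^2\}$. The first $\lceil\alpha N/10\rceil$ blocks are *seed blocks*, with $R_k=1/P$. The others are *main blocks*, with $R_k=1$. We add $\lceil N^2P^6\rceil$ copies of $0$ to $\Phi_k$ in each main block.

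Then $K\le N^4$ and $N^3\le D_K\le2N^3$. At time $K$, seed blocks have $v_k=4N^2+3$, and main blocks have $v_k=v^{\rm main}=(2+o(1))N^2P^6$. Since $D_t$ is nondecreasing,
$$\|x\|^2_{V_t^{-1}}\le\frac1{v_k}+\frac4{N^3}\ \text{ in block }k,\qquad\|x\|^2_{V_t^{-1}}\le\frac2{N^3}\ \text{ for decoys}.\tag{9}$$

**A good event.** With probability $1-o(1)$, the following statements hold. Those indexed by $t$ hold up to the earliest of $T$, $\tau$ and the first adaptive pull of a decoy.

- **(E1)** $\psi_K\ge N^{-3/2}/\ln N$ and $|\hat\theta_\star|\le1$.
- **(E2)** $|\bar r_k(v)|\le(\ln N)/\sqrt v$ for all $k$ and all $v\le N^6$.
- **(E3)** $|\psi_t|\le(\ln N)/N$.
- **(E4)** $|Y_t|\le N^{-3/2}\ln N$. Also, $|Y_t|\le N^{-3/2}/(4\ln N)$ as long as $D_t\le D_K+N^3/P$.
- **(E5)** There are $\Omega(N)$ steady seed blocks.
- **(E6)** $\sum_{k\text{ main}}\sum_{v=v^{\rm main}}^{v^*-1}\bar r_k(v)^2\ge(1-0.22\alpha)N\ln N$.

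For (E1), $\psi_K$ is, up to its sign, a centered Gaussian with variance of order $N^{-3}$, and $\hat\theta_\star$ has second moment $O(\varepsilon^2)$. A Gaussian union bound gives (E2). Lemma 6 with $A=I_N$ and $\delta'=1/N$ gives $\|\hat\theta_t-\theta\|_{V_t}=O(\sqrt{N\ln N})$, which implies (E3). For (E4), apply Doob's $L^2$ inequality with the variance bounds $N^{-3}$ and $N^{-3}/P$, noting that $D_{t+1}$ is determined before the reward is observed. Lemma 5 gives (E5).

For (E6), the inner sums are independent and have mean $(1-0.11\alpha+o(1))\ln N$. By Minkowski's inequality, each has standard deviation at most $\sqrt2$ times its mean. There are $(1-0.1\alpha+o(1))N$ of them, so Chebyshev's inequality applies.

The rest of the proof is deterministic. We show by induction on $t\le T$ that every adaptive pull is regular.

**Rounding errors.** Suppose that all adaptive pulls so far were regular. By Lemma 4, each of them has either $u\hat\mu\le0$, or
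$$|\hat\mu|\le\psi N^{-2}\quad\text{and}\quad|u|\le|\bar r_k|/\psi+N^{-2}.\tag{10}$$
In both cases, (E2) and (E3) give $u\hat\mu\le2N^{-2}(\ln N)/\sqrt{v_k}$. The sum of $1/\sqrt{v_k}$ over all pulls is at most $2\sqrt{NT}$. Thus the positive terms of the sum in (7) total at most
$$4N^{-7/4}\ln N.\tag{11}$$
Together with (E4), this gives
$$\psi_t\ge\psi_s-3N^{-3/2}\ln N=\psi_s-o(\vartheta)\qquad(K\le s\le t).\tag{12}$$

**Phase 1: some steady seed block is unfinished.** By (E3) and Lemma 5, $\max h_t\ge C_t/(10N)>\varepsilon/2$. By Lemma 2, the algorithm continues and pulls an arm with $\|x\|^2_{V_t^{-1}}\ge1/(100N^2)$. By (9), this arm lies in a block with $v_k\le101N^2$, which must be a seed block.

The phase therefore has $O(N^3)$ pulls, and $D_t-D_K=O(N^3/P^2)$ throughout. By (7), (11), (E1) and (E4),
$$\psi_t\ge\frac{N^{-3/2}}{2\ln N},\qquad\text{while}\qquad\frac{2R_kC_t\sqrt{v_k}}{D_t}=O\Big(\frac{N^{-3/2}\sqrt{\ln N}}P\Big).$$
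So the next pull is regular.

By the end of the phase, unfinished steady blocks have received $\Omega(N^3)$ pulls. By Lemma 5, each contributes $\Omega(1/(PN^4))$ to $\psi$ through the sum in (7). Hence $\psi=\Omega(1/(NP))\ge2\vartheta$ at that time. By (12), $\psi_t\ge\vartheta$ afterwards, as long as the pulls remain regular.

**Phase 2: some main block has $v_k<v^*$.** We first check that $\phi_k^*\in[-1,1]$ in every main block. If this held at all earlier adaptive pulls of the block, then (6), (10) and (E2) give
$$|\bar\phi_k|\le\sum_{v=v^{\rm main}}^{N^6}\Big(\frac{\ln N}{\vartheta v^{3/2}}+\frac1{N^2v}\Big)=O\Big(\frac{\ln N}P\Big),\qquad\frac{|\bar r_k|}{\psi_t}=O\Big(\frac{\ln N}P\Big).$$
So $\phi_k^*=o(1)$, and (10) applies to every regular pull in a main block.

In a main block with $v_k<v^*$, the grid point nearest to $\phi_k^*$ satisfies
$$h_t\ge\frac{C_t}{\sqrt{v^*}}-\frac{\psi_t}{N^2}\ge\frac{C_t}{2\sqrt{v^*}}>\frac\varepsilon2.$$
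The algorithm thus continues. By (9), it pulls a block arm with $v_k\le5v^*$. For that block,
$$\frac{2R_kC_t\sqrt{v_k}}{D_t}=O\Big(\frac{\sqrt{\ln N}}{NP^{5/2}}\Big)<\vartheta,$$
so the pull is regular.

**Phase 3: every main block has $v_k\ge v^*$.** Consider the pulls made in main blocks with $v^{\rm main}\le v_k<v^*$. There are at most $N^4$ of them, all in Phase 2. For such a pull chosen at time $s$, (10), (E2) and (E3) give
$$(\psi_su)^2=(\hat\mu-\bar r_k)^2\ge\bar r_k^2-2N^{-4}\ln^2N.$$
By (12), $\psi_t\ge(1-o(1))\psi_s$. Summing the increments of $D$ in (6) and using (E6), we obtain
$$D_t\psi_t^2\ge(1-o(1))\sum(\psi_su)^2\ge(1-\alpha/4)N\ln N.$$
Since $C_t^2\le(1-\alpha)N\ln N$, it follows that
$$C_t/\sqrt{D_t}\le(1-\alpha/3)\,\psi_t.\tag{13}$$
Thus (8) holds in every block. Every decoy satisfies
$$h_t\le\frac{C_t}{\sqrt{D_t}}-\psi_t+2\varepsilon(C_t+1)\le-\frac{\alpha\vartheta}3+O\Big(\frac{\sqrt{\ln N}}{NP^3}\Big)<0.$$
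A pulled arm has $h_t>\varepsilon/2$, so it is a block arm and the pull is regular. This completes the induction.

**Stopping and error.** In Phase 3, (5), (13) and (E2) show that every arm of block $k$ satisfies
$$h_t\le\frac{C_t}{\sqrt{v_k}}+|u|\psi_t-|\bar r_k+u\psi_t|\le\frac{C_t+\ln N}{\sqrt{v_k}}.$$
A block is therefore pulled only if $v_k=O(N\ln N/\varepsilon^2)$. The three phases together have $O(N^5P^6\ln N)=o(T)$ pulls. So the algorithm stops before time $T$, and it does so in Phase 3.

At that time, the decoy $e_0-2\varepsilon e_\star$ has estimated mean at least $\vartheta-2\varepsilon>0$. By Lemma 2 it belongs to the answer, which is therefore wrong. ∎

### A.3 Proof of Theorem 3

**The instance.** Set
$$P=\Big(\frac{\sqrt N\,C_-}{C_+^2}\Big)^{1/2},\qquad R=\frac1{P\sqrt N},\qquad\varepsilon=\frac{C_-}{6N},\qquad n=\Big\lceil\frac{4C_+^2}{\varepsilon^2}\Big\rceil.$$
Then $P\to\infty$, $C_+\le\sqrt N$ and $144N^2\le n=O(N^3)$. In every block, let $\Phi_k$ contain $N^2$ copies each of $R$ and $-R$. At time $K=O(N^3)$, we have $v_k=4N^2+1$ and $4n\le D_K\le5n$.

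**The three rules coincide.** Decoys satisfy $\|x\|^2_{V_t^{-1}}\le1/(2n)$, and hence $h_t<\varepsilon/2$. Before stopping, Lemma 2 thus gives $x_{b_t}=-x_{c_t}=\pm x$ for a block arm $x=e_k+\phi e_0$. This arm has $\|x\|^2_{V_t^{-1}}>1/n$, which forces $v_k\le2n$.

The largest variance rule pulls $\pm x$. So does the optimized rule: $x$ is a vertex of the convex hull of the symmetric arm set, so every minimum $\ell_1$-norm representation of $2x$ is supported on copies of $\pm x$.

By the Sherman–Morrison formula, the greedy rule maximizes $(y^\top V^{-1}x)^2/(1+\|y\|^2_{V^{-1}})$ over arms $y$. Put $g=v_k^{-2}/(1+v_k^{-1})$.

- For $y=\pm x$, the value exceeds $g$, because $u\ne0$.
- For the other arms of block $k$, the inner product is $\pm(1/v_k+uu'/D)$ with $-4R^2\le uu'\le0$, and $\|y\|^2_{V^{-1}}\ge1/v_k$. The value is at most $g$.
- For all remaining arms, the inner product is $O(R/n)=o(1/v_k)$. The value is below $g$.

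So the greedy rule also pulls $\pm x$.

Under each rule, there are therefore at most $2nN$ adaptive pulls. In particular $\tau=O(N^4)$, and $D_t-D_K\le8n/P^2$ throughout.

**All pulls are regular.** By the same Gaussian and Doob estimates as before, with probability $1-o(1)$ there are $\Omega(N)$ steady blocks and
$$\psi_K\ge\frac1{\sqrt{nP}},\qquad\sup_t|Y_t|\le\frac1{4\sqrt{nP}},\qquad|\hat\theta_\star|\le\sqrt P.$$
Let $\Psi_t=\max_{K\le s\le t}\psi_s$, and suppose that all adaptive pulls up to time $t$ were regular. By Lemma 4, each has $u\hat\mu\le4R^2\Psi_t$. The positive terms of the sum in (7) then total at most $2\Psi_t/P^2$. Therefore
$$\psi_t\ge\Big(1-\frac2{P^2}\Big)\Psi_t-\frac1{2\sqrt{nP}}\ge\frac{\Psi_t}3\ge\frac1{3\sqrt{nP}}.$$
For the next pull, $2RC_t\sqrt{v_k}/D_t\le1/(P\sqrt n)<\psi_t$. So it is regular too.

**The answer is wrong.** Suppose that $\Psi_\tau\le9\sqrt P\varepsilon$. Then $R\psi_t=o(1/N)$ throughout. By Lemma 5, $B_t\ge C_-/(5N)>\varepsilon$ while a steady block is unfinished, so all steady blocks finish before time $\tau$. Their pulls contribute $\Omega(N^2R/n)=\Omega(P\varepsilon)$ to $\psi_\tau$ in (7). This contradicts $\Psi_\tau\le9\sqrt P\varepsilon$.

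Hence $\psi_\tau\ge\Psi_\tau/3>3\sqrt P\varepsilon>2\varepsilon|\hat\theta_\star|$, and the decoy $e_0-2\varepsilon e_\star$ is returned. ∎

### A.4 Proof of Corollary 2

By Theorem 2, $C_t^2\ge\frac12N\ln N$ for $t\ge N^6$. Take the $N$ canonical basis vectors as arms, with $m=1$, $\varepsilon=N^{-4}$ and $\theta=2\varepsilon x_1$. Then $H=4N/\varepsilon^2$.

The laws of the first $N^6$ rounds under $\theta$ and under $2\varepsilon x_2$ are at total variation distance $o(1)$. These two instances have no correct answer in common. Hence $\mathbb P_\theta(\tau\le N^6)\le2\delta+o(1)$.

Let $v_a$ be one plus the number of pulls of arm $a$. With probability $1-o(1)$, we have $|\hat\theta_t^\top x_a|\le2\varepsilon+(\ln N)/\sqrt{v_a}$ for all $a$ and all $t\le N^{11}$. Stopping at a time in $(N^6,N^{11}]$ with answer $b$ then requires
$$(C_\tau-\sqrt2\ln N)\sqrt{1/v_a+1/v_b}\le5\varepsilon\qquad\text{for all }a\ne b.$$
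So $v_a\ge N\ln N/(72\varepsilon^2)$ for every arm, which gives $\tau\ge HN\ln N/300$. This inequality also holds if $\tau>N^{11}$.

Finally, $O(\varepsilon^{-2}\ln(N/\delta))$ pulls of each arm estimate all means within $\varepsilon/2$ with probability $1-\delta$. This proves the claim on uniform sampling. ∎

## B TECHNICAL LEMMAS

**Lemma 6** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $A$ be a deterministic positive definite matrix and $\delta'\in(0,1)$. Under any sampling rule, with probability at least $1-\delta'$, for all $t$,*
$$\Big\|\sum_{s\le t}\eta_sx_{a_s}\Big\|^2_{(A+G_t)^{-1}}\le\ln\frac{\det(A+G_t)}{\det A}+2\ln\frac1{\delta'}.$$

**Lemma 7** (Kiefer and Wolfowitz, 1960, applied on the span of the vectors). *For any $z_1,\dots,z_K\in\mathbb R^N$, there is a probability vector $\pi$ such that $Q=\sum_a\pi_az_az_a^\top$ satisfies $z_az_a^\top\preceq NQ$ for every $a$.*
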